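# Optimal long-range structure from noise correlations of finite range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anti-correlated pair kicks drive random-organizing systems to hyperuniform states with structure factor $S(k)\sim k^2$. We determine how much further noise correlations can go, in every dimension and without linearization. Bounded kicks that are independent from pair to pair cannot give an exponent above $4$ if a nonvanishing fraction of the particles receives two non-degenerate kicks. More generally, a non-collapsing system driven by bounded, non-degenerate noise of range $R$ has exponent at most a constant times $R$, whatever its forces and memory. We show that this limit is attained, up to the constant, with no forces at all. Above a density that depends only on the dimension, we construct a local rule, based on a fixed grid of cells, under which every particle performs an exact free random walk. An ideal gas then organizes on the diffusive time scale into a fluid without Bragg peaks whose exponent is proportional to $R$. The best suppression of long-range density fluctuations is therefore $k^{\Theta(R)}$.

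---

Hyperuniform systems have a structure factor that vanishes at small wave number, typically as $|k|^\alpha$ [1]. Short-range noisy dynamics that conserves the center of mass produces $\alpha=2$ [2], a value derived exactly for some lattice models [3]. Anand, Zhang and Martiniani [4] traced this behavior to the correlation $c$ between the kicks that two particles give each other. For random organization (RO), biased random organization (BRO) and stochastic gradient descent (SGD), their simulations and linearized hydrodynamics give a plateau proportional to $1+c$ and a term of order $k^2$. Since $c\ge-1$, this parameter cannot take the exponent beyond $2$. Anti-correlation between successive time steps also yields $\alpha=2$ [5].

Larger exponents are known in other settings. Static patterns of arbitrarily high order can be built by placing points so that they reproduce polynomial moments [6–8]. Among dynamical results, the closest to ours is due to Maire and Chaix [9], whose one-dimensional lattice gases conserve higher multipoles. They observed exponents up to $6$ and predicted arbitrarily large ones. Such conservation laws slow the relaxation [10], and hyperuniformity that rests on the noise alone was found to be fragile under nonlinear terms [9]. Recent off-lattice designs retain ordinary diffusion but cover $0<\alpha\le2$, and leave open how higher-order rules could be implemented with particles [11]. Can local correlations in the noise, unaided by forces, create any exponent? How does the best exponent depend on the range of those correlations?

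Here, we answer both questions. We first prove a $k^4$ floor for pairwise noise. We then bound the exponent by a multiple of $R$ for all non-degenerate noise of range $R$. Finally, at sufficiently high density, we construct correlated free random walks that reach an exponent proportional to $R$ from any initial state. To our knowledge, this is the first proof that a local off-lattice dynamics self-organizes to arbitrarily high order, and the first determination of how the optimal exponent scales with range. All proofs are in the Supplementary Information (SI).

### Setup

We consider $N$ point particles in a $d$-dimensional periodic cube of side $L$, at density $\rho=N/L^d$. For positions $y_j$, write $\mu(f)=\sum_jf(y_j)$ and $\hat\mu(k)=\sum_je^{ik\cdot y_j}$, where $k\in(2\pi/L)\mathbb Z^d$. Let $\mathcal F$ be the entire history before the step that produced these positions. The structure factor and the noise spectrum are

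$$
S(k)=\frac1N\,\mathbb E|\hat\mu(k)|^2,\qquad 
\Gamma(k)=\frac1N\,\mathbb E\big|\hat\mu(k)-\mathbb E[\hat\mu(k)\mid\mathcal F]\big|^2 .
\tag{1}
$$

Thus $0\le\Gamma\le S$ and $\Gamma(0)=0$. A family of states with $L\to\infty$ has *exponent at least* $\alpha$ if $S(k)/|k|^\alpha$ is bounded for $0<|k|\le1$, uniformly in $L$.

### Pairwise noise

RO, BRO and SGD, as defined in Ref. [4], all have the form

$$
y_i=x_i+\sum_{j\ne i}\omega_{ji}.
\tag{2}
$$

The $x_i$ are determined by $\mathcal F$. Given $\mathcal F$, the vectors $(\omega_{ij},\omega_{ji})$ of different unordered pairs are independent. The two kicks within a pair may have any joint law.

**Proposition 1.** *For a step of this form, let $p_{ji}(k)=1-|\mathbb E[e^{ik\cdot\omega_{ji}}\mid\mathcal F]|^2$. Then*

$$
S(k)\ge\Gamma(k)\ge\frac1N\,\mathbb E\sum_i\max_{j\ne l}\,p_{ji}(k)\,p_{li}(k),
\tag{3}
$$

*where $j,l\neq i$. If $|k\cdot\omega_{ji}|\le1$, then $p_{ji}(k)\ge\frac23\operatorname{Var}(k\cdot\omega_{ji}\mid\mathcal F)$.*

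For RO with kick size $\epsilon$, this gives

$$
S(k)\ge f_2\left(\frac{2\epsilon^2}{9d}\right)^2|k|^4\qquad(|k|\le1/\epsilon),
$$

where $f_2$ is the mean fraction of particles with at least two overlaps. For the directed kicks of BRO and SGD, each variance is of order $|k|^2$ away from one hyperplane of directions. The exponent is again at most $4$, provided that a nonvanishing fraction of the particles receives two kicks with variance bounded below. Neither $c$ nor the interaction radius affects this conclusion. To go further, different pairs must share their randomness.

### Noise of finite range

Let $R,A\ge1$. We impose two conditions on a single step.

- **Range $R$.** There are points $x_j$, determined by $\mathcal F$, with $|y_j-x_j|\le R$. Given $\mathcal F$, the positions $y_i$ and $y_j$ are independent whenever $|x_i-x_j|>R$.
- **Non-degeneracy.** The expected number of pairs $(i,j)$ with $|y_i-y_j|\le1$, including $i=j$, is at most $AN$. Moreover, $\Gamma(k_*)\ge1/A$ for some $|k_*|\le A$.

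The points $x_j$ may include the effect of arbitrary forces, even long-range or history-dependent ones. The second condition says that the system does not collapse and that the noise changes the density at some microscopic scale.

**Theorem 2.** *Under these conditions, there is $C=C(d,A)$ such that*

$$
\max_{0<|k|\le\kappa}S(k)\ \ge\ \kappa^{CR}
\qquad\text{whenever}\quad CR/L\le\kappa\le\tfrac12 .
\tag{4}
$$

In particular, the exponent is at most $CR$. A stealthy state, in which $S$ vanishes on a fixed ball as $L\to\infty$, is impossible. No stationarity is assumed.

### Correlated free walkers

Our main result is that Eq. (4) is sharp even for dynamics without forces. We take the kick size as the unit of length.

**Theorem 3.** *For every $d\ge1$ there are an integer $\Lambda$ and positive constants $\rho_0,\gamma,C$, depending only on $d$, with the following property. Let $m\ge1$ be an integer, let $L\ge4\Lambda m$ be a multiple of $\Lambda m$, and let $\rho\ge\rho_0$. Put $R=8d^{3/2}\Lambda m$. There is a Markov dynamics $x_j(t+1)=x_j(t)+\omega_j(t)$, defined using $m$, $\rho$ and a fixed grid of cells, such that:*

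*(a) Given the past of all particles, each kick $\omega_j(t)$ is uniform on $[-1,1]^d$.*

*(b) Each kick is a function of the positions, and of fresh independent random numbers, located within distance $R/2$ of the particle.*

*(c) For all $t\ge0$ and $0<|k|\le1$,*

$$
S_t(k)\le\rho\,(C|k|)^{2m+2}
+C\,I_0\left[e^{-\gamma|k|^2t}+(1+t)^{-d/2}e^{-\gamma t/L^2}\right].
\tag{5}
$$

*Here $I_0=1$ if the initial positions are independent and uniform (an ideal gas), and $I_0=N^2$ for an arbitrary initial state.*

*(d) Starting from an ideal gas, $S_t(k)\le C\rho(1+|k|)^4$ for all $t$ and all $k\neq0$. Every step satisfies the conditions of Theorem 2, with $A$ depending only on $d$ and $\rho$.*

By (a), the trajectory of a tagged particle has exactly the law it would have in a non-interacting gas. By (d), no Bragg peak forms. Nevertheless, at fixed $\rho\ge\rho_0$ and starting from an ideal gas, the two theorems give

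$$
\kappa^{CR}\ \le\ \max_{0<|k|\le\kappa}\ \limsup_{t\to\infty}S_t(k)\ \le\ \kappa^{\gamma R}
\qquad(CR/L\le\kappa\le\gamma),
\tag{6}
$$

with constants depending only on $d$ and $\rho$. Thus forces can improve the optimal exponent by at most a constant factor. The upper end of the window in Eq. (6) does not shrink with $R$. Scattering in a fixed ball can therefore be made exponentially small in $R$, and no smaller.

The construction rests on an exact closure. Property (a) makes the mean evolution of the density linear, so that

$$
S_{t+1}(k)=\prod_{a=1}^d\left(\frac{\sin k_a}{k_a}\right)^2S_t(k)+\Gamma_t(k).
\tag{7}
$$

There is no nonlinear drift to regenerate a $k^2$ term. It remains to cancel the random part of the local multipoles without changing the law of any single kick.

We do this by drawing the kicks one binary digit at a time. The multipole error made by one group of particles is canceled by a small bias in the next digit of neighboring groups. The error has mean zero, so the bias can be given mean zero too, and each particle still sees fair digits. The errors shrink geometrically and vanish in the limit. The procedure needs a roughly even density, and we prove that the dynamics removes the cells where this fails.

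Noise correlations alone can thus produce hyperuniformity of any finite order with diffusive relaxation, at a range proportional to that order. Our rule is an existence result: it is an engineered many-body coupling, the threshold $\rho_0$ is large, and we do not propose an experimental realization. We leave open the best constants in Eq. (6), the case of kicks smaller than the particle spacing, and whether the floor for RO, BRO and SGD can be raised from $k^4$ to the observed $k^2$.

---

# Supplementary Information

## I. Lower bounds

### A. Pairwise noise

We prove Proposition 1 by an orthogonal decomposition of Hoeffding's type [12]. Condition on $\mathcal F$ and write $e^{ik\cdot\omega_{ji}}=\phi_{ji}+\chi_{ji}$, where $\phi_{ji}$ is the mean. Then $\mathbb E|\chi_{ji}|^2=p_{ji}=1-|\phi_{ji}|^2$, and

$$
\hat\mu(k)=\sum_i\sum_{J\not\ni i}e^{ik\cdot x_i}\prod_{j\in J}\chi_{ji}\prod_{j\notin J,\ j\ne i}\phi_{ji}.
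$$

Associate with the term $(i,J)$ the set of pairs $\{\{i,j\}:j\in J\}$. Terms with different sets of pairs are orthogonal. If $|J|\ge2$, the set determines $i$ and $J$, so the term is centered and orthogonal to all the others. The conditional variance is therefore at least

$$
\sum_i\sum_{|J|\ge2}\ \prod_{j\in J}p_{ji}\prod_{j\notin J,\ j\neq i}(1-p_{ji}).
$$

The inner sum is the probability that at least two of a family of independent events with probabilities $p_{ji}$ occur. It is at least $p_{ji}p_{li}$ for any $j\ne l$, which proves Eq. (3).

For the last assertion, write $p_{ji}=\mathbb E[1-\cos k\cdot(\omega_{ji}-\omega_{ji}')]$ with an independent copy $\omega_{ji}'$, and use $1-\cos x\ge x^2/3$ for $|x|\le2$. ∎

### B. Noise of finite range

We prove Theorem 2 by extrapolating $\Gamma$ from small wave vectors to $k_*$. Constants in this subsection depend on $d$ and $A$.

**Bandwidth.** Let $y'$ be a conditionally independent copy of $y$. Distant pairs have zero conditional covariance, so

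$$
\Gamma(k)=\frac1N\,\mathbb E\sum_{|x_i-x_j|\le R}\left(e^{ik\cdot(y_i-y_j)}-e^{ik\cdot(y_i-y_j')}\right)=\int e^{ik\cdot r}\,\nu(dr),
$$

where $\nu$ is a signed measure on $\{|r|\le3R\}$.

Divide the box into equal cubes of diameter between $1/2$ and $1$. The number of pairs with $|y_i-y_j|\le3R$ is at most $CR^d$ times the sum of the squared occupation numbers. That sum is at most the number of pairs within distance $1$. Hence $\nu$ has total variation at most $CR^d$.

**Interpolation.** Let $M=\lceil C_*R\rceil$, with $C_*\ge12eA$ to be chosen. If $\kappa\ge2\pi\sqrt d\,M/L$, there is $h\in(2\pi/L)\mathbb Z$ with

$$
\frac{\kappa}{2\sqrt d\,M}\le h\le\frac{\kappa}{\sqrt d\,M}.
$$

Interpolate $s\mapsto e^{isr}$ by a polynomial at the nodes $0,h,\dots,(M-1)h$. For $|s|\le A$ and $|r|\le3R$, the error is at most $(6AR)^M/M!\le2^{-M}$. The absolute values of the Lagrange coefficients sum to at most

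$$
\sum_{l=0}^{M-1}\frac{(2A/h)^{M-1}}{l!\,(M-1-l)!}=\frac{(4A/h)^{M-1}}{(M-1)!}\le(C/\kappa)^M .
$$

Multiply these approximations over the $d$ coordinates of $k_*$ and integrate against $\nu$. All nodes are allowed wave vectors of length at most $\kappa$. Since $\Gamma(0)=0$ and $0\le\Gamma\le S$,

$$
\frac1A\le\Gamma(k_*)\le(C/\kappa)^{dM}\max_{0<|k|\le\kappa}S(k)+CR^d\,2^{-M}.
$$

Choose $C_*$ so that the last term is at most $1/(2A)$ for all $R\ge1$. As $\kappa\le1/2$, Eq. (4) follows. ∎

## II. Correlated free walkers

We now prove Theorem 3. We fix $\Lambda$ first, then a small $\delta\in(0,1)$, and finally $\rho_0=\max(\delta^{-d-1},4\cdot3^d)$. The positive constants $C$ and $\gamma$ may change from line to line. They depend on $d$ and $\Lambda=\Lambda(d)$, but never on $m$, $L$, $\rho$ or $\delta$.

A *cell* is a unit cube $Q_z=z+[0,1)^d$ with integer $z$. Put

$$
Q_z^*=z+[-1,2]^d,\qquad\|q\|_z=\sup_{Q_z^*}\big(|q|+|\nabla q|\big).
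$$

The cells are grouped into cubic *blocks* of side $H=\Lambda m$. The *window* $W$ of a block $B$ is the concentric cube of side $3H$, which we identify with a cube in $\mathbb R^d$. We write $z\in W$ when $Q_z\subset W$, and likewise for $B$. Each cell lies in $3^d$ windows, and each window shares cells with at most $5^d$ windows. Let $\mathcal P_m$ be the real polynomials of total degree at most $m$.

### A. Compensation of polynomial moments

We first show that a multipole error in one cell can be canceled by bounded adjustments across the window. Passing from a sampling inequality to quadrature weights by duality is a standard device; see, for example, Ref. [13].

**Lemma S1.** *Let $\varphi(x)=(1-x^2)_+^m$, and let $v>0$ satisfy $v(x)\le(1+m|x-y|)^2v(y)$ on $\mathbb R$. There is an absolute constant $C_0$ such that every polynomial $q$ of degree at most $m$ obeys*

$$
\int|q'|\,\varphi v\le C_0m\int|q|\,\varphi v .
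$$

*Proof.* Put $J_n=\int_0^\pi|q(\cos\theta)|\sin^n\theta\;v(\cos\theta)\,d\theta$, so that $\int|q|\varphi v=J_{2m+1}$. The even function $T(\theta)=q(\cos\theta)\sin^{2m}\theta$ is a trigonometric polynomial of degree at most $3m$. Fix a Schwartz function $\psi$ with $\hat\psi=1$ on $[-3,3]$. Then

$$
T'(\theta)=m\int T(\theta-s/m)\,\psi'(s)\,ds .
$$

Since $v(\cos\theta)\le(1+|s|)^2v(\cos(\theta-s/m))$, we obtain $\int_0^\pi|T'|\,v(\cos\theta)\,d\theta\le CmJ_{2m}$. Also,

$$
T'=-q'(\cos\theta)\sin^{2m+1}\theta+2m\,q(\cos\theta)\cos\theta\,\sin^{2m-1}\theta .
$$

Therefore $\int|q'|\varphi v\le CmJ_{2m-1}$.

It remains to compare $J_{2m-1}$ with $J_{2m+1}$. Expand $q$ in the Legendre polynomials $P_l(2x)$, and use $|P_l|\le1$ on $[-1,1]$ and $|P_l|\le4^l$ on $[-2,2]$. This gives

$$
\max_{[-1,1]}|q|\le(m+1)^24^m\int_{-1/2}^{1/2}|q|\le16^m\int_{-1/2}^{1/2}|q| .
$$

On $[-1,1]$ the function $v$ varies by a factor of at most $(1+2m)^2\le9^m$. On $[-\frac12,\frac12]$ we have $\varphi\ge(3/4)^m$. Hence $\max_{[-1,1]}|q|v\le192^mJ_{2m+1}$. The region $\sin\theta\le1/192$ thus contributes at most $\pi J_{2m+1}$ to $J_{2m-1}$. Its complement contributes at most $192^2J_{2m+1}$. ∎

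The hypothesis on $v$ is translation invariant. Lemma S1 therefore also holds with $\varphi$ replaced by $\Phi=\mathbf 1_{[-2,2]}*\varphi/\!\int\varphi$. This function is at most $1$, equals $1$ on $[-1,1]$, and is positive exactly on $(-3,3)$. Measuring $x$ from the center of $B$, define

$$
w(x)=\prod_a\Phi(2x_a/H),\qquad w_z=\int_{Q_z}w .
$$

Then $0<w_z\le1$ for $z\in W$, and $w_z=1$ for $z\in B$. From now on, let

$$
v(x)=\prod_a(1+|x_a|/\Lambda)^{-2},
$$

so that $\sum_{z\in\mathbb Z^d}v(z)\le C$.

**Lemma S2.** *The following holds for a sufficiently large integer $\Lambda=\Lambda(d)\geq3$. For each $z'\in W$, let $\tau_{z'}$ be a probability measure on $Q_{z'}^*$. Let $z\in W$, and let $r$ be a linear functional on $\mathcal P_m$ with $|r(q)|\le w_z\|q\|_z$. Then there are real numbers $\eta_{z'}$ such that*

$$
r+\sum_{z'\in W}\eta_{z'}w_{z'}\tau_{z'}=0\ \text{ on }\mathcal P_m,\qquad|\eta_{z'}|\le Cv(z'-z).
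$$

*Proof.* Write $[f]=\int|f(x)|\,w(x)\,v(x-z)\,dx$. After rescaling, Lemma S1 gives $[\partial_aq]\le(2C_0/\Lambda)[q]$ for $q\in\mathcal P_m$. Derivatives of $q$ are again in $\mathcal P_m$, so this can be iterated. Set

$$
O(x)=\sum_{\beta\ne0}\frac{2^{|\beta|}}{\beta!}\,|\partial^\beta q(x)| .
$$

For large $\Lambda$ we get $[O]\le(e^{4dC_0/\Lambda}-1)[q]\le\frac12[q]$.

By Taylor's formula, $|q(y)-q(x)|\le O(x)$ whenever $x\in Q_{z'}$ and $y\in Q_{z'}^*$. Thus $|q|\le|\tau_{z'}(q)|+O$ on $Q_{z'}$. Integrating and absorbing $[O]$ gives

$$
[q]\le C\sum_{z'}v(z'-z)\,w_{z'}|\tau_{z'}(q)| .
$$

Similarly, $w_z\sup_{Q_z^*}|q|\le\int_{Q_z}(|q|+O)w\le C[q]$. The same bound applies to each $\partial_aq$, so $|r(q)|\le C[q]$.

Consequently, $-r$ defines a functional of norm at most $C$ on the subspace of $\ell^1(W)$ formed by the vectors $\big(v(z'-z)w_{z'}\tau_{z'}(q)\big)_{z'}$. A Hahn–Banach extension supplies the coefficients. ∎

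### B. Construction of the kicks

A time step consists of $d$ *sweeps*, one along each coordinate axis. We construct a sweep in direction $e$, in which $y_j-x_j$ is uniform on $[-1,1]e$. Write

$$
Pf(x)=\frac12\int_{-1}^1f(x+se)\,ds,\qquad
\xi(f)=\sum_j\big[f(y_j)-Pf(x_j)\big].
$$

Let $n_z$ be the number of particles in $Q_z$. Call the cell *regular* if $\rho/2\le n_z\le2\rho$. We first assume that all cells are regular.

Fixing sums while preserving marginals is the aim of balanced sampling [15] and joint mixability [16]. Our elementary step is systematic sampling [14].

**Digits.** We set $y_j=x_j+e\sum_{s\ge1}2^{-s}\sigma_{j,s}$ with $\sigma_{j,s}=\pm1$. The first $s-1$ digits confine $y_j$ to a segment, and digit $s$ selects one half of it. This changes the average of $f$ over the segment by $\sigma_{j,s}\lambda_{j,s}(\partial_ef)$. Here $\lambda_{j,s}$ is the measure of mass $2^{-s}$ with symmetric triangular density on the segment before halving. Telescoping gives

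$$
f(y_j)-Pf(x_j)=\sum_{s\ge1}\sigma_{j,s}\,\lambda_{j,s}(\partial_ef).
\tag{S1}
$$

**Balanced draws.** Suppose that a group of particles from cell $z$ is to draw digit $s$ with a common bias $b\in[-1,1]$. Sort the particles into boxes of side $\delta$ according to the midpoints of their current segments. At most $C\delta^{-d}$ boxes are occupied.

In each box, order the particles and take a fresh uniform $U\in[0,1]$. With $p=(1+b)/2$, give the $i$th particle the digit $+1$ exactly when $\lfloor ip+U\rfloor>\lfloor(i-1)p+U\rfloor$. Each digit then has mean $b$, and $|\sum(\sigma_{j,s}-b)|\le2$ in each box.

The *residual* of the draw is the signed measure $r=\sum_j(\sigma_{j,s}-b)\lambda_{j,s}$, which has mean zero. Within a box, the measures $\lambda_{j,s}$ are translates of one another by at most $\sqrt d\,\delta$. Since $\rho\ge\delta^{-d-1}$,

$$
|r(q)|\le C2^{-s}(\delta^{-d}+\delta\rho)\|q\|_z\le C\delta\rho\,2^{-s}\|q\|_z .
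\tag{S2}
$$

**Teams and rounds.** Divide the particles of each cell, as evenly as possible, into $2\cdot3^d$ groups. (All orderings are lexicographic in the positions, with ties broken by label.) Each group has between $\gamma\rho$ and $2\rho$ members. For every block $B$ whose window contains the cell, assign one *odd* and one *even* group to the *team* of $B$.

The two groups of this team in cell $z$ have *depth* $s_z=\lfloor\log_2(1/w_z)\rfloor$, computed with the weight of $B$. Thus $w_z\le2^{-s_z}<2w_z$, and $s_z=0$ for $z\in B$. Digits are drawn in rounds:

- In round $0$, every group draws its first $s_z$ digits in succession, with zero bias.
- In round $\ell\ge1$, every group with the parity of $\ell$ draws digit $s_z+\lceil\ell/2\rceil$, with a bias defined below.

Let $U_{z\ell}$ denote all random numbers used in cell $z$ during round $\ell$. Let $\mathbb E_{z\ell}$ be the average over these numbers alone.

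Fix $B$. The *sources* of its team are the pairs $(z,\ell)$ of two kinds. For $z\in W$ and $\ell\ge1$, let $r_{z\ell}$ be the residual of the team's draw in cell $z$ and round $\ell$. For $z\in B$ and $\ell=0$, let $r_{z0}$ be the sum of the round-0 residuals of *all* groups in cell $z$. Every residual in the system is thereby assigned to exactly one team. By Eq. (S2),

$$
\mathbb E_{z\ell}\,r_{z\ell}=0,\qquad|r_{z\ell}(q)|\le C\delta\rho\,2^{-\ell/2}w_z\|q\|_z .
\tag{S3}
$$

Let $\pi_{z'\ell}$ be the sum of the measures $\lambda_{j,s}$ for the team's draw in cell $z'$ and round $\ell+1$. It is a positive measure on $Q_{z'}^*$, with mass between $\gamma\rho\,2^{-\ell/2}w_{z'}$ and $C\rho\,2^{-\ell/2}w_{z'}$. The schedule has the following property.

> **(I)** Let $(z,\ell)$ be a source. The earlier digits of the team's groups that draw in round $\ell+1$ do not depend on $U_{z\ell}$. Hence neither do the measures $\pi_{z'\ell}$.

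For $\ell\ge1$, this holds because those groups are idle in round $\ell$. For $\ell=0$, each cell uses only its own random numbers, and the team's groups in $z\in B$ have depth zero.

**Biases.** After round $\ell$, Lemma S2 and Eq. (S3) provide, for each source $(z,\ell)$, numbers $b_{zz'\ell}$ such that

$$
r_{z\ell}+\sum_{z'\in W}b_{zz'\ell}\,\pi_{z'\ell}=0\ \text{ on }\mathcal P_m,\qquad|b_{zz'\ell}|\le C\delta\,v(z'-z).
\tag{S4}
$$

Choose the solution of least Euclidean norm within these bounds, which is a measurable choice. Then subtract its $\mathbb E_{z\ell}$-average. By (I) and Eq. (S3), that average solves the homogeneous equation. So Eq. (S4) still holds, with $C$ doubled, and now

$$
\mathbb E_{z\ell}\,b_{zz'\ell}=0.
\tag{S5}
$$

In round $\ell+1$, the team's group in cell $z'$ uses the bias $\sum_zb_{zz'\ell}$, summed over the sources of round $\ell$. Its modulus is at most $C\delta$, which is at most $1$ for small $\delta$. This completes the inductive definition.

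**Lemma S3.** *If all cells are regular, the sweep has the following properties.*

*(i) Each displacement is uniform on $[-1,1]e$. For a member of team $B$, it depends only on the positions and random numbers in $W$.*

*(ii) One has $\xi(f)=\sum_B\xi_B(\partial_ef)$. Each $\xi_B$ is a signed measure of mean zero that depends only on the positions and random numbers in $W$. It vanishes on $\mathcal P_m$ and satisfies*

$$
|\xi_B(q)|\le C\delta\rho\sum_{z\in W}\|q\|_z .
\tag{S6}
$$

*(iii) For any fixed set $Z$ of cells, the contribution $\xi^Z$ of the particles starting in $Z$ satisfies*

$$
\mathbb E|\xi^Z(f)|^2\le C\delta^2\rho^2\sum_{z\in Z}\|\partial_ef\|_z^2 .
\tag{S7}
$$

*Proof.* (i) Locality is built into the definition. A digit drawn in round $0$ is fair given the particle's earlier digits. Let $\sigma$ be a digit drawn in round $\ell+1$ in cell $z'$, and let $F$ be any function of the same particle's earlier digits. By (I) and Eq. (S5),

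$$
\mathbb E[F\sigma]=\sum_z\mathbb E[F\,b_{zz'\ell}]=\sum_z\mathbb E[F\,\mathbb E_{z\ell}b_{zz'\ell}]=0 .
$$

The digits of each particle are therefore independent and fair.

(ii) In Eq. (S1), split each digit into its bias and the remainder. Collecting terms by source gives the decomposition, with

$$
\xi_B=\sum_{(z,\ell)}\Big(r_{z\ell}+\sum_{z'}b_{zz'\ell}\,\pi_{z'\ell}\Big).
$$

The series converges geometrically. Each term vanishes on $\mathcal P_m$ by Eq. (S4), and has mean zero by (I), Eq. (S3) and Eq. (S5). The bounds in Eqs. (S3) and (S4) give Eq. (S6).

(iii) Put $q=\partial_ef$. The same regrouping writes $\xi^Z(f)$ as the sum, over teams and their sources, of

$$
X_{z\ell}=\mathbf 1_{z\in Z}\,r_{z\ell}(q)+\sum_{z'\in Z\cap W}b_{zz'\ell}\,\pi_{z'\ell}(q).
$$

These terms satisfy $\mathbb E_{z\ell}X_{z\ell}=0$ and

$$
|X_{z\ell}|\le C\delta\rho\,2^{-\ell/2}\sum_{z'\in Z\cap W}v(z'-z)\|q\|_{z'} .
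$$

Within one team, no other term of round at most $\ell$ depends on $U_{z\ell}$. For terms of the same round, this uses (I). The terms of a team are thus orthogonal. By Young's convolution inequality, their sum has variance at most $C\delta^2\rho^2\sum_{z\in Z\cap W}\|q\|_z^2$. The sums of two teams with disjoint windows are independent. Adding the teams therefore costs only a factor $5^d\,3^d$. ∎

Let $W^*=\bigcup_{z\in W}Q_z^*$. Subtract from $q$ its Taylor polynomial of degree $m$ at the center of $B$, and apply Eq. (S6). The remainder and its gradient carry the factors $(2dH)^n/n!\le(2ed\Lambda)^n$, with $n=m+1$ and $n=m$ respectively. The window has $(3\Lambda m)^d\le C^m$ cells. Hence, for some $C_1=C_1(d)\ge1$,

$$
|\xi_B(q)|\le\delta\rho\,C_1^m\max_{|\beta|=m+1}\ \sup_{W^*}|\partial^\beta q| .
\tag{S8}
$$

**Irregular cells.** For a general configuration, replace the contents of each irregular cell by $\lceil\rho\rceil$ fictitious particles at its center. Run the sweep just defined, and then discard the fictitious particles. The real particles in irregular cells receive independent uniform displacements.

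Every real displacement is still uniform, and is determined within distance $3\sqrt d\,H$. Composing $d$ sweeps with fresh random numbers proves parts (a) and (b) of Theorem 3.

Define $D_z=1+n_z/\rho$ if the cell is irregular, and $D_z=0$ otherwise. For the real particles,

$$
\xi(f)=\sum_B\xi_B(\partial_ef)+\zeta(f).
\tag{S9}
$$

Here the $\xi_B$ belong to the modified configuration. The term $\zeta$ is the contribution of the independently kicked particles minus that of the fictitious ones. Given the configuration, $\zeta(f)$ has mean zero. By Eq. (S7) and $\rho\ge\delta^{-2}$, its conditional variance satisfies

$$
\mathbb E|\zeta(f)|^2\le C\sum_{z\text{ irregular}}(\delta^2\rho^2+n_z)\|\partial_ef\|_z^2\le C\delta^2\rho^2\sum_zD_z\|\partial_ef\|_z^2 .
\tag{S10}
$$

### C. Disappearance of irregular cells

We compare the density with free diffusion and sum the propagated errors, as is done for discrete load balancing and rotor walks [17, 18]. All estimates must be uniform in $m$, so that $\rho_0$ does not grow with the exponent. We use the elementary Sobolev bound

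$$
\sum_z\sup_{Q_z^*}|f|^p\le C\sum_{|\beta|\le d}\|\partial^\beta f\|_{L^p}^p\qquad(p=1,2),
\tag{S11}
$$

which follows from the fundamental theorem of calculus in each coordinate.

**Lemma S4.** *For every smooth periodic $q$ and every outcome of a sweep,*

$$
\Big|\sum_B\xi_B(q)\Big|\le C\delta\rho\sum_{2\le|\beta|\le d+3}\|\partial^\beta q\|_{L^1} .
$$

*Proof.* Put $\kappa_0=1/(dC_1)$. Fix an even Schwartz function $\psi$ with integral $1$ whose Fourier transform is supported in $[-\kappa_0,\kappa_0]^d$. Let $\tilde q=\psi*q$.

Taylor's formula gives $\|f-\psi*f\|_{L^1}\le C\sum_{|\beta|=2}\|\partial^\beta f\|_{L^1}$. With Eqs. (S6) and (S11), this bounds the contribution of $q-\tilde q$.

For $\tilde q$ we use the Bernstein–Zygmund inequality [19]: a trigonometric polynomial $f$ with frequencies $|k_a|\le\kappa_0$ obeys $\|\partial_af\|_{L^1}\le\kappa_0\|f\|_{L^1}$. There are at most $d^{m+1}$ multi-indices of order $m+1$. Equations (S8) and (S11) therefore give

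$$
\sum_B|\xi_B(\tilde q)|\le C\delta\rho\,(dC_1)^m\kappa_0^{m-1}\sum_{|\beta|=2}\|\partial^\beta q\|_{L^1} .
$$

The prefactor does not depend on $m$. ∎

From here on, $t$ counts sweeps. This changes only the constants in Eq. (5). Set

$$
\theta_t=(1+t)^{-d/2}e^{-\gamma_0t/L^2},
$$

with $\gamma_0=\gamma_0(d)>0$ sufficiently small.

**Diffusion estimates.** Let $g$ be a fixed product of smooth, compactly supported functions of one variable, translated arbitrarily and periodized. Let $\bar g$ be its spatial mean. Let $g_u$ be the result of applying the operators $P$ of any $u$ consecutive sweeps. For $|\beta|\le d+4$,

$$
\begin{aligned}
\|\partial^\beta g_u\|_{L^1}&\le C(1+u)^{-|\beta|/2},\\
\|\partial^\beta(g_u-\bar g)\|_{L^2}^2&\le C(1+u)^{-|\beta|}\theta_u,\\
\|g_u-\bar g\|_{L^\infty}&\le C\theta_u .
\end{aligned}
\tag{S12}
$$

Indeed, the Fourier multiplier of $u$ sweeps has modulus at most $Ce^{-\gamma u\min(|k|^2,1)}$. Summing over $k\ne0$ gives the last two bounds.

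For the first bound it suffices to work on $\mathbb R$, because $g$ is a product and periodization does not increase the $L^1$ norm. Let $\hat f(k)=k^b\hat g(k)(\sin k/k)^n$. Then

$$
\|\hat f\|_{L^2}\le C(1+n)^{-b/2-1/4},\qquad\|\hat f'\|_{L^2}\le C(1+n)^{-b/2+1/4}.
$$

The inequality $\|f\|_{L^1}^2\le C\|f\|_{L^2}\|xf\|_{L^2}$ completes the estimate.

**Lemma S5.** *If $\delta=\delta(d)$ is small enough, then $\Delta_t=\max_z\mathbb ED_z(t)$ satisfies*

$$
\Delta_t\le CI_0\,\theta_t/\rho .
$$

*Starting from an ideal gas, also $\mathbb E\,n_z(t)^2\le C\rho^2$.*

*Proof.* Choose test functions as above with $0\le g^-\le\mathbf 1_{Q_z}\le g^+$, $\int g^-=3/4$ and $\int g^+=5/4$. Iterating $\mu_{s+1}(f)=\mu_s(Pf)+\xi_s(f)$ gives

$$
\mu_t(g^\pm)=\mu_0(g_t^\pm)+\sum_{s<t}\xi_s(g^\pm_{t-s-1}).
$$

Insert Eq. (S9). By Lemma S4 and Eq. (S12), the terms $\xi_B$ contribute, for every outcome, at most

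$$
C\delta\rho\sum_{u\ge0}(1+u)^{-3/2}\le\rho/8 .
$$

It follows that

$$
\tfrac58\rho-|Y^-|\le n_z(t)\le\tfrac{11}8\rho+|Y^+|,
\tag{S13}
$$

where

$$
Y^\pm=\mu_0(g_t^\pm-\bar g^\pm)+\sum_{s<t}\zeta_s(g^\pm_{t-s-1}).
$$

If $n_z<\rho/2$, then $|Y^-|>\rho/8$. If $n_z>2\rho$, then $|Y^+|\ge5n_z/16$. In all cases,

$$
D_z(t)\le C\rho^{-2}\big(|Y^-|^2+|Y^+|^2\big).
$$

The initial term in $Y^\pm$ has mean square at most $CI_0\rho\,\theta_t$. This follows from the $L^2$ bound in Eq. (S12) for an ideal gas, and from the $L^\infty$ bound in general. The other terms are martingale differences. Equations (S10)–(S12) therefore give

$$
\rho^{-2}\,\mathbb E|Y^\pm|^2\le\frac{CI_0}{\rho}\,\theta_t+C\delta^2\sum_{s<t}\frac{\theta_{t-s}}{t-s}\,\Delta_s .
\tag{S14}
$$

The same bound holds for $\Delta_t$, with a larger $C$. Splitting at $s=t/2$ shows that

$$
\sum_{s<t}\frac{\theta_{t-s}\,\theta_s}{t-s}\le C\theta_t .
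$$

For small $\delta$, induction on $t$ now proves the first claim. For an ideal gas, Eq. (S14) then gives $\mathbb E|Y^+|^2\le C\rho$, and Eq. (S13) proves the second. ∎

### D. Structure factor

For $f=e^{ik\cdot x}$, the fluctuation $\xi_t(f)$ has conditional mean zero. Hence one sweep in direction $e$ obeys

$$
S_{t+1}(k)=\Big(\frac{\sin (k\cdot e)}{k\cdot e}\Big)^2S_t(k)+\frac1N\,\mathbb E|\xi_t(f)|^2 .
\tag{S15}
$$

Given the configuration, the $\xi_B$ are centered, and those with disjoint windows are independent. For $|k|\le1$, Eqs. (S8)–(S10) thus give

$$
\frac1N\,\mathbb E|\xi_t(f)|^2\le C\rho|k|^2\big[(C_1|k|)^{2m+2}+\Delta_t\big].
$$

Iterate Eq. (S15), using $S_0(k)\le I_0$ and Lemma S5:

$$
S_t(k)\le CI_0e^{-\gamma|k|^2t}+C|k|^2\sum_{s<t}e^{-\gamma|k|^2(t-s)}\big[\rho\,(C_1|k|)^{2m+2}+I_0\theta_s\big].
$$

The weights $|k|^2e^{-\gamma|k|^2(t-s)}$ have a bounded sum. Their sum over $s<t/2$ is at most $Ce^{-\gamma|k|^2t/2}$. For $s\ge t/2$ we have $\theta_s\le\theta_{t/2}$. This proves part (c).

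**Absence of Bragg peaks.** Start from an ideal gas, so that $\Delta_t\le C$. Apply Eq. (S7) to all cells of the modified configuration, and add Eq. (S10). For every $k$, the last term of Eq. (S15) is then at most $C\rho|k|^2(1+|k|)^2$. Iteration multiplies this by at most $C/\min(|k|^2,1)$. Hence $S_t(k)\le C\rho(1+|k|)^4$ for $k\ne0$.

**Non-degeneracy.** Consider a full step of $d$ sweeps, again starting from an ideal gas. The range condition follows from (a) and (b). Lemma S5 bounds the expected number of pairs within distance $1$ by $C\rho N$.

It remains to find $k_*$. Let $\varrho$ be the conditional mean density after the step. By (a), its value at any point is at most the sum of the previous counts in the $3^d$ surrounding cells. Parseval's identity and Lemma S5 give

$$
\mathbb E\sum_k|\hat\varrho(k)|^2=L^d\,\mathbb E\int\varrho^2\le CN^2 .
$$

For $K\in2\pi\mathbb N$, let $F\ge0$ be the Fejér kernel with Fourier coefficients $F_k=\prod_a(1-|k_a|/K)_+$. Then $F(0)=\sum_kF_k=(KL/2\pi)^d$, and

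$$
\sum_kF_k|\hat\mu(k)|^2=\sum_{i,j}F(y_i-y_j)\ge NF(0).
$$

Since $N\Gamma=\mathbb E|\hat\mu|^2-\mathbb E|\hat\varrho|^2$, we obtain

$$
\frac{\sum_kF_k\,\Gamma(k)}{\sum_kF_k}\ge1-\frac{CN}{F(0)}\ge1-\frac{C\rho}{K^d}.
$$

Taking $K$ of order $\rho^{1/d}$, with a sufficiently large constant, gives $\Gamma(k_*)\ge1/2$ for some $|k_*|\le C\rho^{1/d}$. This proves part (d) and completes the proof of Theorem 3. ∎
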